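# Two Code Units Generically Suffice: Implicit Density Estimation by Bottleneck Auto-Encoders with Non-Parametric Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-encoder with $k<d$ code units reconstructs every input of $\mathbb R^d$ on a $k$-dimensional surface, and its optimality condition involves only $k$ components of the score. We prove that the other components can generically be recovered, already for $k=2$. We work with the population criterion, a smooth decoder, and a non-parametric encoder that is stationary for this decoder. For every smooth positive input density that satisfies a certain algebraic differential equation on no open set, the whole score is given, on a dense open set, by an explicit formula in finitely many derivatives of the encoder and decoder. This holds for the Contractive Auto-Encoder with any penalty strength and any decoder of rank at least two. It holds for the Denoising Auto-Encoder, whose input density is that of the corrupted data, with any immersed decoder of dimension at least two that has no piece in a sphere or a hyperplane. A denoising decoder that lies in a sphere or a hyperplane identifies no full-dimensional compactly supported distribution. For analytic densities and models satisfying our hypotheses, we also obtain a Markov chain that samples the input density consistently on bounded regions, using moves of arbitrary size together with a vanishing jitter.

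## 1 Introduction

A model trained without labels is useful to the extent that it retains something about the distribution of its training examples. For auto-encoders, what is retained is not evident. An encoder $f$ maps an input $x\in\mathbb R^d$ to a code in $\mathbb R^k$, a decoder $g$ maps the code back, and the criterion only asks that the reconstruction $r=g\circ f$ be accurate and regular.

Bengio, Alain and Rifai (2012) asked whether such a criterion captures the entire density or only part of it, and whether one can sample from the result. They argued that $r$ and its Jacobian estimate local moments of the density, which can drive a Markov chain with small steps. Alain and Bengio (2014) showed that, under weak regularization, $r(x)-x$ is asymptotically proportional to the *score*, the gradient of the log-density. Both analyses let $r$ be an arbitrary map of $\mathbb R^d$, so the code plays no role. The 2012 paper leaves open an analysis that respects the decomposition into encoder and decoder, as well as the case of steps that are not small.

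The decomposition matters most when $k<d$. The reconstruction then lies on a $k$-dimensional surface, $r(x)-x$ no longer estimates the score, and optimality of the encoder gives $k$ equations for $d$ unknown components. One might conclude that the bottleneck discards the rest of the density, as it does in principal component analysis.

We show that this loss is exceptional. The $k$ equations give the derivatives of the log-density along $k$ vector fields, and therefore along all Lie brackets of these fields. The difficulty is to prove that the brackets span $\mathbb R^d$. The fields cannot be assumed to be in general position, because the encoder solves an equation involving the density, and the decoder may have been trained on that same density. We therefore prove a statement that holds for all admissible decoders at once. The code of a single example still loses information about that example. The density is recorded in the encoder as a function.

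Our contributions all concern population criteria and non-parametric encoders.

First, Theorem 1 gives one genericity condition on the density, depending only on $d$, under which a stationary auto-encoder determines the whole score. The decoder must have rank at least two and, in the denoising case, be immersed with no piece in a sphere or a hyperplane. The regularization need not be small. Theorem 2 is a counterpart for denoising that covers every full-dimensional data distribution of finite variance other than an isotropic Gaussian, with a generic decoder.

Second, Theorem 3 gives a move of arbitrary size that preserves the density exactly. It also proves consistency of the resulting chain on bounded regions, whenever the brackets span almost everywhere.

Third, Theorem 4 shows that, for denoising, the reconstruction and its Jacobian alone generically determine the local mean precisely when $k(k+1)/2\ge d$.

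Finally, Section 4 shows by examples that the exceptions in these statements really occur.

## 2 Contractive and Denoising Auto-Encoders with a Bottleneck

Let $d\ge2$. The input of the encoder has a smooth positive density $p$ on a connected open set $\Omega\subset\mathbb R^d$, and $\ell=\log p$. The decoder $g:\mathbb R^k\to\mathbb R^d$ is smooth. It may be fixed in advance, or trained jointly with $f$ in any class of smooth maps. For a vector field $V$ we write $V\varphi=V\cdot\nabla\varphi$.

The **Contractive Auto-Encoder** (CAE) has data $X\sim p$ and criterion

$$
\mathcal L_{CAE}=\mathbb E\Big[\,|X-r(X)|^2+\alpha\sum_{i,j}G_{ij}(f(X))\,\nabla f_i(X)\cdot\nabla f_j(X)\Big], \tag{1}
$$

where $\alpha>0$ and $G$ is a smooth positive definite matrix function of the code. The choice $G=I$ penalizes $\|Df\|_F^2$, as in Rifai et al. (2011). For an immersion $g$, the choice $G=Dg^TDg$ penalizes $\|Dr\|_F^2$, as in Bengio et al. (2012). The Euler–Lagrange equations for the encoder are

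$$
\Delta f_i+\nabla\ell\cdot\nabla f_i+\sum_{j,l}\Gamma^i_{jl}(f)\,\nabla f_j\cdot\nabla f_l=A_i(f)\cdot(x-r), \tag{2}
$$

where $\Gamma^i_{jl}$ are the Christoffel symbols of $G$ and $A_i=-\alpha^{-1}\sum_j(G^{-1})_{ij}\,\partial_jg$. We call $f$ *stationary* on an open set $U\subset\Omega$ if it is smooth and satisfies (2) there.

The **Denoising Auto-Encoder** (DAE; Vincent et al., 2008) has data $X\sim P$ and criterion $\mathcal L_{DAE}=\mathbb E|X-r(X+\sigma Z)|^2$, with $Z$ standard Gaussian and $\sigma>0$. For the DAE we always assume that $k<d$, that $P$ has a finite second moment, and that $P$ is *full-dimensional*, meaning not supported in a hyperplane. It need not have a density. Here $p$ is the density of $X+\sigma Z$, which is analytic on $\Omega=\mathbb R^d$.

Put $\psi=|x|^2/2+\sigma^2\ell$. The local mean and the scaled local covariance are (Miyasawa, 1961)

$$
m(x)=\mathbb E[X\mid X+\sigma Z=x]=\nabla\psi,\qquad C(x)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma Z=x)=\nabla^2\psi\succ0. \tag{3}
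$$

Up to a constant, the criterion equals $\int p\,|m-g(f)|^2$. Let $V(x)=Dg(f(x))$. We call $f$ *stationary* on $U$ if it is smooth, $V$ has rank $k$, and

$$
V^T(m-r)=0\quad\text{on }U. \tag{4}
$$

For $\nu\in\mathbb R^d$, let $W_\nu$ be the symmetric $k\times k$ matrix with entries $\nu\cdot\partial_i\partial_jg(f(x))$. Differentiating (4) gives

$$
H\,Df=V^TC,\qquad H=V^TV-W_{m-r}. \tag{5}
$$

Since $V^TC$ has rank $k$, the matrix $H$ is invertible.

Our theorems only use stationarity. The following standard facts, proved in Appendix B, connect it with training.

**Proposition 1.** *(a) If $G=I$ and $Dg$ is bounded, every encoder in $H^1_{loc}$ that minimizes (1) with finite value is stationary on $\Omega$.*

*(b) If $g$ is a proper embedding, the optimal DAE encoder is unique up to null sets. It is stationary, with $H\succ0$, on an open set of full measure.*

Both stationarity conditions have the form

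$$
V_i\,\ell=b_i,\qquad i=1,\dots,k, \tag{6}
$$

where $V_i$ and $b_i$ are computed from the auto-encoder alone:

$$
\begin{aligned}
\text{CAE:}&\quad V_i=\nabla f_i, & b_i&=A_i(f)\cdot(x-r)-\Delta f_i-\textstyle\sum_{j,l}\Gamma^i_{jl}(f)\nabla f_j\cdot\nabla f_l,\\
\text{DAE:}&\quad V_i=\partial_ig(f), & b_i&=V_i\cdot(r-x)/\sigma^2 .
\end{aligned}
$$

### 2.1 A Sampling Algorithm

Fix a bounded connected Lipschitz domain $\mathcal B$ with closure in $\Omega$, and a step size $\tau>0$. Put $c_i=b_i+\operatorname{div}V_i$. For the CAE with $G=I$ this is simply $c_i=\partial_ig(f)\cdot(r-x)/\alpha$.

The *flow move* $K$ from a point $x_0$ is as follows.

1. Draw $\xi\sim N(0,\tau^2I_k)$.
2. Solve $\dot x_t=\sum_i\xi_iV_i(x_t)$ for $0\le t\le1$. If there is no such solution inside $U\cap\mathcal B$, stay at $x_0$.
3. Otherwise move to $x_1$ with probability

$$
\min\Big\{1,\ \exp\int_0^1\sum_i\xi_i\,c_i(x_t)\,dt\Big\}. \tag{7}
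$$

The *jitter* $R_\delta$ moves from $x$ to $x+\delta Z$ if this point lies in $\mathcal B$, and stays otherwise. Our chain is $T_\delta=(K+R_\delta)/2$.

Moving along the gradients of the encoder is the idea of Rifai et al. (2012). The jitter plays the part of the full-rank assumption in Bengio et al. (2012). It lets the chain cross surfaces on which the encoder is discontinuous or the fields degenerate.

## 3 Lie Brackets as an Alternative to a Wide Code

### 3.1 Previous Related Work

Without a bottleneck, the relation between auto-encoders and the score is due to Vincent (2011) and Alain and Bengio (2014). Bengio et al. (2013) obtained a consistent chain with large steps from a model of the full conditional law of the clean example.

With a bottleneck, the optimal encoder is a projection on the decoder's surface, as for principal curves (Hastie and Stuetzle, 1989). Levine and Weiss (2026) observe that a diffusion sampler run with a bottleneck denoiser only produces points on a manifold of the bottleneck's dimension. Our results show that this limitation generically belongs to the sampler and not to the information in the denoiser.

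The closest result we know is that of Leban (2025). For distributional principal auto-encoders, he derives an exact identity for the score along the $k$ gradients of the encoder. It is an analogue of (6), and it leaves the other $d-k$ components open.

Bracket generation goes back to Chow (1939) and Hörmander (1967). Grong et al. (2024) learn scores along a bracket-generating family that is given in advance. Grementieri and Fioresi (2022) and Novelli et al. (2026) prove the opposite property, integrability, for the gradients of ReLU classifiers. Reading an elliptic equation such as (2) as a first-order equation for its coefficient is familiar from inverse problems (Richter, 1981). Our genericity proof uses two classical devices, the counting of Taylor coefficients (Ostrowski, 1920) and the ranking of derivatives (Riquier, 1910).

### 3.2 A Score Formula From Brackets

For words $I$ in the letters $1,\dots,k$, define recursively

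$$
V_{iI}=[V_i,V_I],\qquad b_{iI}=V_ib_I-V_Ib_i .
$$

By (6) and induction, $V_I\ell=b_I$. Call $x\in U$ *regular* if the vectors $V_I(x)$ with $|I|\le d$ span $\mathbb R^d$. The regular points form an open set, and at each of them

$$
\nabla\ell=\Big(\sum_{|I|\le d}V_IV_I^T\Big)^{-1}\sum_{|I|\le d}b_IV_I. \tag{8}
$$

The right side uses only finitely many derivatives of $f$ at $x$ and of $g$ (and $G$) at $f(x)$. The obstruction to regularity is a conserved quantity.

**Lemma 1.** *A nonempty open subset of $U$ without regular points contains a nonempty open set on which some smooth $u$ satisfies $\nabla u\ne0$ and $V_iu=0$ for all $i$.*

*Proof.* Let $\mathcal D_j$ be the span of the $V_I$ with $|I|\le j$. Shrink the set so that $\mathcal D_1,\dots,\mathcal D_d$ have constant ranks, all less than $d$. If $\mathcal D_1=0$, take a coordinate function for $u$. Otherwise $\mathcal D_j=\mathcal D_{j+1}$ for some $j<d$. Then bracketing with any $V_i$ preserves the sections of $\mathcal D_j$, and by the Jacobi identity so does bracketing with any $V_I$. Thus $\mathcal D_j$ is involutive, and Frobenius' theorem provides $u$. ∎

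### 3.3 Identifiability

Call $g$ *round* on an open set of codes if $\lambda|g|^2-2a\cdot g$ is constant there for some $(\lambda,a)\ne0$. This means that $g$ maps the set into a sphere or a hyperplane. Call $g$ *nowhere round* if this happens on no nonempty open set. An analytic decoder is nowhere round unless its whole image lies in a sphere or a hyperplane.

Write $j^N\ell(x)=(\partial^\beta\ell(x))_{1\le|\beta|\le N}$.

**Theorem 1.** *For each $d\ge2$ there are an integer $N$ and a nonzero polynomial $\Phi$ with the following property. Call $p$ generic if $\Phi(j^N\ell)\neq0$ on a dense subset of $\Omega$. If $p$ is generic and $f$ is stationary on $U$, then regular points are dense in $U$ in each of these cases:*

*(a) the CAE, with any $k\ge2$, any $\alpha$ and $G$, and any decoder with $\operatorname{rank}Dg\ge2$ on $f(U)$;*

*(b) the DAE, with any $2\le k<d$, any $\sigma$, and any nowhere round decoder.*

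The condition on $p$ does not mention the decoder, so the theorem applies to decoders trained on $p$. The next proposition, proved in Appendix B, justifies the word generic.

**Proposition 2.** *(a) If $\Omega$ is bounded, then for every $p$ the density proportional to $pe^q$ is generic for almost every polynomial $q$ of degree at most $N$.*

*(b) Fix $\sigma$. The distributions $P$ whose corrupted density is generic form a weakly open and dense set. For $n\ge\binom{N+d}{d}$, this set contains the empirical distribution of almost every $n$-tuple of points.*

For the DAE, genericity can instead be placed on the decoder.

**Theorem 2.** *Consider the DAE with $2\le k<d$ and fixed $\sigma$. Suppose that $P$ is not an isotropic Gaussian, and let $g_0$ be any analytic decoder. For almost every polynomial map $q:\mathbb R^k\to\mathbb R^d$ of degree at most $d$, every encoder that is stationary on an open set $U$ for the decoder $g_0+q$ has regular points dense in $U$.*

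**Corollary 1.** *Assume the hypotheses of Theorem 1 or Theorem 2, and keep the decoder and the criterion fixed.*

*(a) For the CAE with $U=\Omega$, no other smooth positive density on $\Omega$ makes $f$ stationary.*

*(b) For the DAE with $U\neq\emptyset$, no other data distribution makes $f$ stationary on $U$.*

*(c) If $p$, $g$ and $G$ are analytic, almost every point of $U$ is regular.*

*Proof.* By (8), two such densities have the same score on a dense open subset of $U$. This gives (a) by continuity. In (b), the two corrupted densities agree by analyticity, and Gaussian convolution is injective.

In (c), the encoder is analytic. For the DAE this follows from the implicit function theorem, and for the CAE from the analyticity of smooth solutions of analytic elliptic systems (Morrey, 1958). Hence $\det\sum_IV_IV_I^T$ is analytic and nonzero on a dense set, so its zero set is null. ∎

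**Proof of Theorem 1**

Let $u$ be as in Lemma 1. For the DAE, differentiating $V^T\nabla u=0$ gives $V^T\nabla^2u+W_{\nabla u}Df=0$. By (5),

$$
V^T\nabla^2u+\Lambda\,V^T\nabla^2\psi=0,\qquad \Lambda=W_{\nabla u}H^{-1}. \tag{9}
$$

The polynomial $\Phi$ comes from the following lemma, proved in Appendix A.

**Lemma 2.** *There are $N$ and a nonzero polynomial $\Phi$, depending only on $d$, with the following property. Suppose that on a nonempty open set $O$ the encoder is stationary, $\nabla u\ne0$, and $V_iu=0$ for all $i$. Then $\Phi(j^N\ell)$ vanishes somewhere in $O$ in each of these cases:*

*(a) the CAE, when $\operatorname{rank}Dg\ge2$ on $f(O)$;*

*(b) the DAE, when $\Lambda$ is not a multiple of the identity at some point of $O$.*

Suppose that $p$ is generic and that regular points are not dense. By Lemma 1 there is a nonempty open set $O$ that carries such a $u$ and on which $\Phi(j^N\ell)$ never vanishes. For the CAE this contradicts Lemma 2(a). For the DAE, Lemma 2(b) forces $\Lambda=\lambda I$ on $O$, with $\lambda$ a smooth function. We show that $g$ is then round somewhere. The first step adapts a standard argument on multiple eigenvalues of Codazzi tensors (Besse, 1987, Chapter 16).

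Put $\Theta=\nabla^2u+\lambda\nabla^2\psi$. By (9), $\Theta V_i=0$ for all $i$. Symmetry of third derivatives gives, for any vectors $v,w,z$,

$$
(\partial_v\Theta)(w,z)-(\partial_w\Theta)(v,z)=(\partial_v\lambda)\,C(w,z)-(\partial_w\lambda)\,C(v,z).
$$

Take $(v,w,z)=(V_i,V_j,V_l)$. Differentiating $\Theta(V_j,V_l)=0$ and using $\Theta V_j=\Theta V_l=0$ shows that the first term on the left vanishes. The second vanishes likewise. Hence $(V_i\lambda)V_j-(V_j\lambda)V_i$ is $C$-orthogonal to every $V_l$, and so it is zero because $C\succ0$. Since $k\ge2$, we may choose $j\ne i$, and we obtain $V_i\lambda=0$.

Now put $a=\nabla u+\lambda\nabla\psi$. Its derivative along $V_i$ is $\Theta V_i+(V_i\lambda)\nabla\psi=0$. Thus $(\lambda,a)$ is constant along the flow of each field $\sum_i\xi_iV_i$. Moreover, by (4),

$$
(a-\lambda r)\cdot V_i=\nabla u\cdot V_i+\lambda(m-r)\cdot V_i=0 .
$$

Fix $x_0\in O$, with values $(\lambda_0,a_0)$, and let $x(\xi)$ be the time-one flow of $\sum_i\xi_iV_i$ from $x_0$. The differential of $\xi\mapsto f(x(\xi))$ at $0$ is $Df\,V=H^{-1}V^TCV$, which is invertible. These flows therefore reach every code $h$ near $f(x_0)$, and so

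$$
(a_0-\lambda_0g(h))\cdot\partial_ig(h)=0\quad\text{for all such }h\text{ and all }i.
$$

That is, $\lambda_0|g|^2-2a_0\cdot g$ is constant near $f(x_0)$. Since $\nabla u(x_0)\ne0$, we have $(\lambda_0,a_0)\ne0$. So $g$ is round near $f(x_0)$, a contradiction. ∎

**Proof of Theorem 2**

We first exhibit one regular configuration. If $C=cI$ everywhere for a scalar function $c$, then $\partial_ic=\partial_j(\partial_i\partial_j\psi)=0$ for $j\ne i$. Then $p$, and hence $P$, is an isotropic Gaussian. So there are a point $x_0$ and orthonormal coordinates with $C_{12}(x_0)\ne0$. Take

$$
g_*(h)=m(x_0)+\Big(h_1,\dots,h_k,\ \frac{h_1^2}{2!},\dots,\frac{h_1^{d-k+1}}{(d-k+1)!}\Big).
$$

At $(x,h)=(x_0,0)$, equation (4) holds with $H=I$. Hence there is a stationary encoder near $x_0$ with $f(x_0)=0$, and (5) gives $\partial_2f_1(x_0)=C_{12}(x_0)$. Its fields are

$$
V_1=e_1+\sum_{a=1}^{d-k}\frac{f_1^a}{a!}\,e_{k+a},\qquad V_i=e_i\quad(2\le i\le k).
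$$

Bracketing $V_1$ with $V_2$ a total of $j$ times gives $\partial_2^jV_1$. At $x_0$, its component on $e_{k+a}$ is $0$ for $a>j$ and $C_{12}(x_0)^j$ for $a=j$. Taking $j=1,\dots,d-k$ shows that $x_0$ is regular.

Now let $\mathcal S$ be the set of triples $(q,h,x)$ such that, for $g=g_0+q$, the matrix $Dg(h)$ has rank $k$ and $Dg(h)^T(m(x)-g(h))=0$. In place of $q$, use as coordinates the Taylor coefficients of $g$ at $h$ up to order $d$. This exhibits $\mathcal S$ as the product of a Euclidean space and a vector bundle over the $d\times k$ matrices of rank $k$. As $k<d$, it is a connected analytic manifold.

Where $\det H\ne0$, there is a unique local stationary encoder through $(x,h)$. By repeated differentiation of (5), its vectors $V_I(x)$ with $|I|\le d$ are polynomials in those Taylor coefficients and the derivatives of $\psi$ at $x$, divided by powers of $\det H$. After multiplication by a power of $\det H$, the function $\det\sum_IV_IV_I^T$ is therefore analytic on $\mathcal S$. It is nonzero at the Taylor coefficients of $g_*$ with $(x,h)=(x_0,0)$, so its zero set is null.

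The derivative in $x$ of the constraint is $Dg^TC$, which is onto. So $(q,h,x)\mapsto q$ is a submersion on $\mathcal S$ with $d$-dimensional fibers. By Fubini's theorem, the zero set is null in the fiber of almost every $q$. The graph of a stationary encoder is an open subset of its fiber on which $\det H\neq0$, and the theorem follows. ∎

### 3.4 Consistency

Let $p_{\mathcal B}$ be $p$ conditioned on $\mathcal B$.

**Theorem 3.** *Let $f$ be stationary on $U$ for either criterion, and let $\tau>0$ be arbitrary.*

*(a) The flow move $K$ is reversible with respect to $p_{\mathcal B}$.*

*(b) Suppose that almost every point of $\mathcal B$ is a regular point of $U$. For each $\delta>0$, the chain $T_\delta$ converges geometrically in total variation, from every starting point, to a law $\pi_\delta$. Moreover $\chi^2(\pi_\delta\,\|\,p_{\mathcal B})\to0$ as $\delta\to0$.*

*(c) If in addition the regular points of $\mathcal B$ form a connected set, then $(K+I)/2$ converges in total variation to $p_{\mathcal B}$ from every absolutely continuous initial law.*

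By Corollary 1(c), the hypothesis of (b) holds for the optimal encoders of Proposition 1 in the analytic cases of Theorems 1 and 2.

*Proof.* We write $p$ for $p_{\mathcal B}$.

**Reversibility.** The map $(x_0,\xi)\mapsto(x_1,-\xi)$ is a smooth involution of the open set on which the flow is defined. By Liouville's formula and (6),

$$
\frac{p(x_1)}{p(x_0)}\det\frac{\partial x_1}{\partial x_0}=\exp\int_0^1\sum_i\xi_i\,(V_i\ell+\operatorname{div}V_i)(x_t)\,dt=\exp\int_0^1\sum_i\xi_ic_i(x_t)\,dt .
$$

So (7) is the Metropolis–Hastings rule for this involution (Green, 1995). This proves (a).

**Invariant functions.** Let $\mathcal E(\rho)=\frac12\iint p(x)K(x,dy)(\rho(x)-\rho(y))^2dx$, a continuous quadratic form on $L^2$. We claim that $\mathcal E(\rho)=0$ implies $\nabla\rho=0$, as a distribution, on the regular points of $\mathcal B$.

Acceptance probabilities are positive, so $\rho(x_1)=\rho(x_0)$ for almost every $(x_0,\xi)$ at which the flow is defined. For $\varphi\in C_c^\infty(U\cap\mathcal B)$, a change of variables shows that $\int\rho(x_1)\varphi(x_0)\,dx_0$ is smooth in $\xi$ near $0$. It is therefore constant. Its derivatives at $0$ give $\int\rho\operatorname{div}(\varphi V_i)=0$, that is, $V_i\rho=0$ as a distribution. Then $V_I\rho=0$ for all $I$, and the claim follows.

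In case (c), the only invariant functions are thus the constants. The spectral theorem gives convergence for initial densities in $L^2$, and approximation in $L^1$ gives it for the others.

**The stationary law.** Let $\phi_\delta$ be the density of $\delta Z$. Since $\mathcal B$ is bounded, $T_\delta(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $\mathcal B$. Doeblin's theorem gives $\pi_\delta$ and geometric convergence. The chain preserves absolute continuity, so $\pi_\delta=p\rho$ with $\rho\in L^1$.

Let $a(x)$ be the probability that the jitter is rejected, so that $\sup a<1$. Stationarity reads

$$
\rho=\tfrac12(K+a)\rho+\frac{\phi_\delta*(p\rho)}{2p}.
$$

The last term is bounded, and $\frac12(K+a)$ has norm less than one on both $L^1(p)$ and $L^\infty$. Hence $\rho$ is bounded.

**The limit $\delta\to0$.** Testing stationarity against $\rho$ gives

$$
\mathcal E(\rho)+\tfrac12\iint_{\mathcal B^2}\phi_\delta(x-y)\,\big(p(x)\rho(x)-p(y)\rho(y)\big)\big(\rho(x)-\rho(y)\big)\,dx\,dy=0 .
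$$

Let $p_0>0$ be a lower bound and $p_1$ a Lipschitz constant for $p$ on $\mathcal B$. Write the first difference as $p(x)(\rho(x)-\rho(y))+\rho(y)(p(x)-p(y))$. Young's inequality then yields

$$
\mathcal E(\rho)+\frac{p_0}{4}\iint_{\mathcal B^2}\phi_\delta(x-y)(\rho(x)-\rho(y))^2\,dx\,dy\ \le\ \frac{p_1^2\,d\,\delta^2}{4p_0}\int_{\mathcal B}\rho^2 . \tag{10}
$$

We use the following compactness theorem (Ponce, 2004, Theorem 1.2, extending Bourgain et al., 2001). Let $\mathcal B$ be a bounded Lipschitz domain in dimension at least two, and let $\kappa_n$ be radial probability densities concentrating at $0$. If $\rho_n$ is bounded in $L^2(\mathcal B)$ and

$$
\sup_n\iint_{\mathcal B^2}\frac{|\rho_n(x)-\rho_n(y)|^2}{|x-y|^2}\,\kappa_n(x-y)\,dx\,dy<\infty,
$$

then a subsequence converges in $L^2$ to an element of $H^1(\mathcal B)$.

Take any sequence $\delta_n\to0$, with $\kappa_n(z)=|z|^2\phi_{\delta_n}(z)/(d\delta_n^2)$, and let $\rho_n$ be the corresponding $\rho/\|\rho\|_{L^2(p)}$. By (10), a subsequence converges to some $\rho_\infty\in H^1(\mathcal B)$ with $\mathcal E(\rho_\infty)=0$. Its gradient vanishes on the regular points, hence almost everywhere. As $\mathcal B$ is connected, $\rho_\infty$ is constant. It is nonnegative with norm one, so it equals $1$.

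Along the subsequence, $\|\rho\|_{L^2(p)}^{-1}=\int p\rho_n\to1$. Since the sequence was arbitrary, $\chi^2(\pi_\delta\|p)=\|\rho\|_{L^2(p)}^2-1\to0$. ∎

### 3.5 The Local Mean From the Reconstruction and Its Jacobian

Formula (8) may use derivatives of high order, whereas Bengio et al. (2012) use only $r$ and $J=Dr$. We now determine when these suffice for the DAE, the decoder being known.

Put $M=Df\,V$. By (5), $HM=V^TCV$ is symmetric. Hence the missing part $\nu=m-r$ of the local mean solves the linear system

$$
V^T\nu=0,\qquad W_\nu M-M^TW_\nu=V^T(J-J^T)V. \tag{11}
$$

*The antisymmetric part of the Jacobian carries the component of the local mean normal to the decoder's surface.* This is the part that is lost when $J$ is symmetrized to serve as a covariance.

**Theorem 4.** *Let $f$ be stationary for the DAE near $x$, with $H(x)\succ0$.*

*(a) Suppose that $k(k+1)/2\ge d$ and that the first and second derivatives of $(g,|g|^2)$ at $f(x)$ span $\mathbb R^{d+1}$. Then $m-r$ is the only solution of (11), provided that $C(x)$ avoids the zero set of a nonzero polynomial determined by $g$, $f(x)$ and $m(x)$.*

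*(b) Suppose that $k(k+1)/2<d$. Then another data distribution has a different local mean at $x$, and a stationary encoder near $x$ for the same decoder with the same value and Jacobian at $x$.*

For $d=784$, the threshold is $k=40$.

*Proof.* (a) Call $\nu$ normal if $V^T\nu=0$. The spanning hypothesis says that $W_\nu+\lambda V^TV=0$ with $\nu$ normal forces $\nu=0$ and $\lambda=0$. So $S=\{W_\nu:\nu\text{ normal}\}$ has dimension $d-k\le k(k-1)/2$ and does not contain $H$.

Uniqueness in (11) means that $\nu\mapsto W_\nu M-M^TW_\nu$ is injective on normal vectors. Since $M=H^{-1}V^TCV$, the minors of this map are polynomials in $C$. It suffices to find one symmetric $C$ for which the map is injective.

After a linear change of the code, $H=I$, and $M$ ranges over all symmetric matrices. By Lemma 4 in Appendix B, there is an orthonormal basis in which no nonzero element of $S$ is diagonal. A matrix $M$ with this eigenbasis and distinct eigenvalues commutes with no nonzero element of $S$.

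(b) Now $d-k>k(k-1)/2$, so there is a normal $\nu\ne0$ for which $W_\nu Df\,V$ is symmetric. Because of this symmetry, there is a symmetric $d\times d$ matrix $E$ with $V^TE=W_\nu Df$.

For small $t\neq0$, choose a compactly supported law with mean $m(x)+t\nu$ and covariance $\sigma^2(C(x)-tE)$. Reweight it by $z\mapsto e^{|x-z|^2/2\sigma^2}$ to obtain a data distribution whose posterior at $x$ is the chosen law. Equation (4) still holds at $(x,f(x))$, and

$$
(H-tW_\nu)\,Df=V^T(C-tE).
$$

The implicit function theorem and (5) give the required encoder. ∎

Recovery of the score does not require exact optimality, or even a differentiable trained encoder. The following is proved in Appendix B.

**Proposition 3.** *In the setting of Proposition 1(b), let $x$ be a regular point of the optimal encoder at which the optimal code is unique, and let $\gamma<1/2$. From $g$, $\sigma$, $\varepsilon$ and any measurable encoder whose criterion is within $\varepsilon$ of the minimum for $g$, one can compute $\nabla\ell(x)$ with error $O(\varepsilon^\gamma)$ as $\varepsilon\to0$. The constant depends on $P,\sigma,g,x$ and $\gamma$.*

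## 4 Validation on Examples

**A formula that can be checked by hand.** Take the DAE with $d=3$ and $g(h)=(h_1,h_2,h_1^2/2)$. Equation (4) says that

$$
m_1+f_1m_3=f_1+f_1^3/2,\qquad m_2=f_2 .
$$

Apply $\partial_2$ to the first equation and use $\partial_im_j=\partial_jm_i$. Wherever $\partial_2f_1\ne0$,

$$
m_3=1+\frac32f_1^2-\frac{\partial_1f_2+f_1\,\partial_3f_2}{\partial_2f_1}.
$$

The two code units thus give all three components of $m$.

**Sigmoid decoders.** Let $g_j(h)=s(w_j\cdot h+c_j)$, where $s$ is the logistic function and the $w_j\in\mathbb R^k$ are pairwise linearly independent. This decoder is nowhere round. Otherwise, by analyticity, $\sum_j\varphi_j(w_j\cdot h+c_j)$ would be constant on $\mathbb R^k$, with $\varphi_j=\lambda s^2-2a_js$. For each $l\ne j$, differentiate in a direction orthogonal to $w_l$ but not to $w_j$. This shows that $\varphi_j$ is a polynomial. Being bounded, it is constant, so $\lambda=a_j=0$ for every $j$.

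**Round decoders fail.** Suppose that $\lambda|g|^2-2a\cdot g$ is constant on $\mathbb R^k$, with $(\lambda,a)\ne0$, and let $P$ have compact support. Write $\tilde P\propto e^{-|z|^2/2\sigma^2}P$, so that $m=\sigma^2\nabla\log\int e^{x\cdot z/\sigma^2}\tilde P(dz)$. We define a second data distribution $P'$ through $\tilde P'$.

- If $\lambda=0$, translate $\tilde P$ by $a$. Then $m'=m+a$, and $|g(h)-m'|^2-|g(h)-m|^2$ does not depend on $h$.
- Otherwise scale so that $\lambda=1$, and translate $\tilde P*\tilde P$ by $-a$. Then $m'=2m-a$, and $|g(h)-m'|^2-2|g(h)-m|^2$ does not depend on $h$.

In both cases $P'\ne P$ has the same optimal and stationary DAE encoders as $P$. Together with Corollary 1, this gives a dichotomy. *For a compactly supported $P$ with generic corrupted density, and an analytic decoder with $2\le k<d$, a stationary DAE encoder identifies $P$ if and only if the decoder lies in no sphere and no hyperplane.*

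**Genericity cannot be dropped.** The cylinder $g(h)=(\cos h_1,\sin h_1,h_2)$ is nowhere round. Yet if $P$ is a compactly supported product on $\mathbb R^2\times\mathbb R$, the preceding construction applies to its first factor. For the CAE, let $p=p_1(x')p_2(x'')$ and let $g$ take values in the $x'$-space. An encoder $f(x')$ that is stationary for $p_1$ is then stationary whatever $p_2$ is.

**Isotropic Gaussians have no regular points for the DAE.** If $C=cI$, then (4) shows that $u=|m-r|^2/2$ has gradient $c(m-r)$, so $V_iu=0$. Near a regular point we would have $m=r$. This is impossible, since $Dm$ has rank $d$ and $Dr$ has rank $k$.

**One unit gives no regular points.** For $k=1$ all brackets vanish. Near a point where $V_1\ne0$, equation (6) is unchanged when any first integral of $V_1$ is added to $\ell$.

## 5 Conclusion

For a generic density, a bottleneck of width two does not prevent a regularized auto-encoder with a non-parametric encoder from being an implicit model of the whole density. In the contractive case the decoder only needs rank two. In the denoising case, spheres and hyperplanes are the only obstructions among immersed analytic decoders. The identities that determine the score also give exact Markov moves of arbitrary size.

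These results concern what the model contains, and say little about the cost of extracting it. The polynomial $\Phi$ comes from a dimension count, and its order $N$ may be very large. We have not bounded the conditioning of (8), the mixing time, or the rate in $\delta$. The sampler assumes a stationary encoder and exact integration of the flow, and for the DAE it targets the corrupted density. Finite samples and parametric encoders, including tied weights, remain to be treated. A natural next question is whether a wider code, although generically unnecessary for identification, is necessary for fast mixing.

## Appendix A. Derivation of the Exceptional Equation

We prove Lemma 2. A function of $d$ variables has on the order of $N^d$ Taylor coefficients up to order $N$. We show that the existence of $u$ leaves only $O(N^{d-1})$ degrees of freedom, even when the decoder is counted among the unknowns.

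### A.1 Counting Derivatives

Consider finitely many unknown functions $w_j$ of $d$ variables. Give each variable a positive integer weight and each unknown a nonnegative integer weight. The weight of $\partial^\beta w_j$ is that of $w_j$ plus those of the variables of differentiation, counted with multiplicity.

Call a system *triangular* if it has one equation $\partial^{\beta_j}w_j=R_j$ for each unknown, where $R_j$ is a fixed rational function of the variables and of derivatives of strictly smaller weight than the left side. Derivatives of order zero are included. We only consider smooth solutions near points where the denominators do not vanish.

**Lemma 3.** *Fix a triangular system. Suppose that, for each $N$, the vector $j^N\ell$ at a point is a fixed rational function of the point, of a fixed number of real parameters, and of the derivatives of order at most $N+1$ of a solution. Then all these vectors lie in a semialgebraic set of dimension $O(N^{d-1})$.*

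*Proof.* Call $\partial^\beta w_j$ *free* unless $\beta\ge\beta_j$ componentwise. For a free derivative, some component of $\beta$ is smaller than that of $\beta_j$. So there are $O(\omega^{d-1})$ free derivatives of weight at most $\omega$.

If $\beta\ge\beta_j$, applying $\partial^{\beta-\beta_j}$ to the $j$-th equation expresses $\partial^\beta w_j$ through derivatives of strictly smaller weight. The denominator is a power of the original one. By induction, each derivative of weight at most $\omega$ is a fixed rational function of the point and of the free derivatives of weight at most $\omega$.

Derivatives of order at most $N+1$ have weight $O(N)$. Thus $j^N\ell$ lies in the image of a rational map of $O(N^{d-1})$ arguments, and semialgebraic maps do not increase dimension (Bochnak et al., 1998, §2.8). ∎

We shall show that, near some point of $O$, the function $\ell$ arises in this way from one of a finite list of triangular systems, the list depending only on $d$. A rotation of the coordinates and the value of $\sigma$ count as real parameters.

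For large $N$, the union of the corresponding semialgebraic sets has dimension less than $\binom{N+d}{d}-1$, the number of entries of $j^N\ell$. Its Zariski closure has the same dimension, so a nonzero polynomial $\Phi$ vanishes on it. This will prove Lemma 2. We shrink $O$ freely below.

### A.2 The Denoising Auto-Encoder

Work near a point where $\Lambda$ is not scalar, and put $\zeta=C^{-1}\nabla u\ne0$. Since $V^T$ is onto, we can rotate the coordinates so that $\zeta_1\ne0$ and the vectors $y=V^Te_1$ and $\Lambda y$ are linearly independent.

Give $x_1$ weight 2 and the other variables weight 1. The unknowns are:

- $u$ and $\psi$, of weight 0;
- the entries of $g(f)$, $Dg(f)$ and $D^2g(f)$, of weight 3.

By (5) and (9), $\Lambda$ is a rational function of these entries, $\nabla u$ and $\nabla\psi$. The first column of (9) is

$$
y\,\partial_1^2u+\Lambda y\,\partial_1^2\psi=-\sum_{a\ge2}\big(V^Te_a\,\partial_a\partial_1u+\Lambda V^Te_a\,\partial_a\partial_1\psi\big).
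$$

Take inner products with $y$ and $\Lambda y$, and invert their Gram matrix. This expresses $\partial_1^2u$ and $\partial_1^2\psi$, of weight 4, through quantities of weight at most 3.

By (5), $Df\,\zeta=H^{-1}V^T\nabla u=0$. Each remaining unknown $w$ is a function of $f$, and so

$$
\partial_1w=-\zeta_1^{-1}\sum_{a\ge2}\zeta_a\,\partial_aw .
$$

The left side has weight 5, and the right side involves weights at most 4. The system is therefore triangular, and $\ell=(\psi-|x|^2/2)/\sigma^2$. There is one such system for each $k<d$.

### A.3 The Contractive Auto-Encoder

Write the right side of (2) as $A_i\cdot x+B_i$, where $A_i$ and $B_i$ are functions of $f$. The vectors $A_i$ span a space of dimension $\operatorname{rank}Dg\ge2$.

We may assume that $Df$ has constant rank on $O$. This rank is not zero, since a constant $f$ would give $A_i\cdot x+B_i=0$ on an open set, and so $A_i=0$ for all $i$.

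In the first two cases below, $x_1$ has weight 2 and the other variables have weight 1.

**Rank one.** After relabeling, $\varphi=f_1$ has nonzero gradient and $f_i=F_i(\varphi)$. Equation (2) becomes

$$
F_i'(\varphi)\,(\Delta\varphi+\nabla\ell\cdot\nabla\varphi)+\kappa_i|\nabla\varphi|^2=A_i\cdot x+B_i, \tag{12}
$$

where $\kappa_i,A_i,B_i$ are functions of $\varphi$ and $F_1'=1$. For some $i$, the vector $A=A_i-F_i'A_1$ is nonzero. Subtracting $F_i'$ times the first equation from the $i$-th gives

$$
\kappa|\nabla\varphi|^2=A\cdot x+B,
$$

with $\kappa,A,B$ functions of $\varphi$.

Rotate so that $\partial_1\varphi$ and $\partial_2\varphi$ are nonzero, and put $z=(\partial_2\varphi)e_1-(\partial_1\varphi)e_2$. This field annihilates every function of $\varphi$. There are two possibilities.

- If $\kappa\ne0$ somewhere, divide by $\kappa$ and differentiate along $z$. This gives $2\nabla^2\varphi(\nabla\varphi,z)=(A/\kappa)\cdot z$.
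- If $\kappa$ vanishes identically, each level set of $\varphi$ is an open piece of a hyperplane. This gives $\nabla^2\varphi(z,z)=0$.

The coefficient of $\partial_1^2\varphi$ is $2\,\partial_1\varphi\,\partial_2\varphi$ in the first equation and $(\partial_2\varphi)^2$ in the second, so it is nonzero.

Give $\varphi$ weight 0 and $\ell$ weight 4. Give weight 1 to $\kappa_1$, $B_1$, the entries of $A_1$ and, in the first possibility, the entries of $A/\kappa$. Then:

- the equation just found gives $\partial_1^2\varphi$ (weight 4) from weights at most 3;
- for each unknown $w$ of weight 1, the identity $\partial_1w=\partial_2w\,\partial_1\varphi/\partial_2\varphi$ gives $\partial_1w$ (weight 3) from weights at most 2;
- equation (12) with $i=1$ gives $\partial_1\ell$ (weight 6) from weights at most 5.

Both systems are triangular.

**Rank at least two: coordinates.** After relabeling, $\nabla f_1$ and $\nabla f_2$ are independent. Every $f_j$ is a first integral of the field $\nabla u$. In a flow box of this field, complete $s_1=f_1$ and $s_2=f_2$ to independent first integrals $s_1,\dots,s_{d-1}$. Every $f_j$ is a function of $s$. For $i=1,2$, equation (2) therefore reads

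$$
\Delta s_i+\nabla\ell\cdot\nabla s_i+Q^i_{ab}\,\nabla s_a\cdot\nabla s_b=A_i\cdot x+B_i, \tag{13}
$$

where $Q^i_{ab},A_i,B_i$ are functions of $s$. Here and below, repeated indices are summed from $1$ to $d-1$. Note that $k$ no longer appears. Put

$$
\eta=|\nabla s_1|^2\,\nabla s_2-(\nabla s_1\cdot\nabla s_2)\,\nabla s_1\ \ne0 .
$$

We distinguish whether $\nabla^2u(\nabla s_1,\eta)$ vanishes identically.

**Rank at least two, with $\nabla^2u(\nabla s_1,\eta)\equiv0$.** Rotate so that $\nabla u$, $\nabla s_1$ and $\eta$ have nonzero first components. Give $u$ weight 0 and $\ell$ weight 4. Give weight 1 to the $s_a$, to $B_1$, and to the entries of $A_1$ and $Q^1$. Then:

- the equation $\nabla^2u(\nabla s_1,\eta)=0$ gives $\partial_1^2u$ (weight 4) from weights at most 3;
- for each unknown $w$ of weight 1, the equation $\nabla u\cdot\nabla w=0$ gives $\partial_1w$ (weight 3) from weights at most 2;
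- equation (13) with $i=1$ gives $\partial_1\ell$ (weight 6) from weights at most 5.

This system is triangular.

**Rank at least two, with $\nabla^2u(\nabla s_1,\eta)\ne0$ at a point.** Near this point, use $t=u$ and $s$ as independent variables. Write $x=Y(t,s)$ and $\partial_a=\partial/\partial s_a$. Since $\nabla t\perp\nabla s_a$, we have $\partial_tY\perp\partial_aY$. Hence

$$
\partial_tY=v\,\mathbf n,
$$

where $v$ is a scalar function and $\mathbf n$ is the cross product of $\partial_1Y,\dots,\partial_{d-1}Y$.

Let $\gamma_{ab}=\partial_aY\cdot\partial_bY$, with inverse $\gamma^{ab}=\nabla s_a\cdot\nabla s_b$. Then $\partial_t\gamma_{ab}=-2v\,\mathbf n\cdot\partial_a\partial_bY$, so

$$
\partial_t\gamma^{ab}=vS^{ab},\qquad S^{ab}=2\gamma^{ac}\gamma^{be}\,\mathbf n\cdot\partial_c\partial_eY .
$$

Put $\mu=\ell\circ Y+\log|\det DY|$ and $\theta=\partial_t\mu$. The first two terms of (13) equal $e^{-\mu}\partial_a(e^\mu\gamma^{ai})$, so (13) becomes

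$$
\partial_a\gamma^{ai}+\gamma^{ai}\partial_a\mu+Q^i_{ab}\gamma^{ab}=A_i\cdot Y+B_i .
$$

Differentiating in $t$ gives, for $i=1,2$,

$$
S^{ai}\partial_av+\gamma^{ai}\partial_a\theta=v\,\big(A_i\cdot\mathbf n-\partial_aS^{ai}-S^{ai}\partial_a\mu-Q^i_{ab}S^{ab}\big). \tag{14}
$$

The determinant of the coefficients of $(\partial_1v,\partial_1\theta)$ is $S^{11}\gamma^{12}-S^{12}\gamma^{11}$. Differentiating $u(Y)=t$ twice in $s$ gives

$$
\nabla^2u(\partial_aY,\partial_bY)=-\nabla u\cdot\partial_a\partial_bY .
$$

Also $\nabla s_a=\gamma^{ac}\partial_cY$, and $\nabla u$ is parallel to $\mathbf n$. So $S^{ab}$ equals $\nabla^2u(\nabla s_a,\nabla s_b)$ times a common nonzero factor. The determinant is thus a nonzero multiple of $\nabla^2u(\nabla s_1,\eta)$, and (14) can be solved for $\partial_1v$ and $\partial_1\theta$.

Give $t$ weight 6, $s_1$ weight 2, and the other $s_a$ weight 1. Give $v$ and $\theta$ weight 5. Give weight 0 to $\mu$ and to the entries of $Y$, $A_i$ and $Q^i$, for $i=1,2$. Then:

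- the equations $\partial_tY=v\mathbf n$, $\partial_t\mu=\theta$, $\partial_tA_i=0$ and $\partial_tQ^i=0$ have left sides of weight 6 and right sides involving weights at most 5;
- equation (14) gives $\partial_1v$ and $\partial_1\theta$ (weight 7) from weights at most 6, because it involves at most three $s$-derivatives of $Y$ and no $t$-derivative.

The system is triangular. Since $\ell\circ Y=\mu-\log|\det DY|$, the chain rule expresses $j^N\ell$ rationally through the derivatives of $\mu$ and $Y$ of order at most $N+1$. This completes the list of systems and the proof of Lemma 2. ∎

## Appendix B. Detailed Proofs of the Auxiliary Results

**Proof of Proposition 1.** (a) Compactly supported variations give (2) in the weak sense, with $\Gamma=0$. Its right side is a smooth function of $(x,f)$, bounded by a constant times $1+|x|+|f|$. Iterating interior $W^{2,q}$ estimates and then Schauder estimates shows that $f$ is smooth.

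(b) By properness, every $z\in\mathbb R^d$ has a nearest point on $g(\mathbb R^k)$. This point is unique wherever the squared distance is differentiable, hence almost everywhere. For almost every $z$, all critical points of $h\mapsto|g(h)-z|^2$ are nondegenerate (Milnor, 1963, §6). So the set of $z$ with a unique and nondegenerate minimizer has full measure.

By properness and the implicit function theorem, this set is open and the minimizer is smooth on it. Its preimage under the local diffeomorphism $m$ is open and has full measure. The criterion is minimized pointwise, and the Hessian in $h$ at the minimizer is $2H$. ∎

**Proof of Proposition 2.** (a) For each $x$, the map $q\mapsto j^N(\ell+q)(x)$ is affine and onto, so $\Phi$ is nonzero at its value for almost every $q$. Apply this to a countable dense set of points.

(b) Since $\ell$ is analytic, $p$ is generic as soon as $\Phi(j^N\ell)\ne0$ at one point. The derivatives of $p$ at a point are integrals of bounded continuous functions against $P$, which gives openness.

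For the empirical distribution of $z_1,\dots,z_n$ we have

$$
(\partial^\beta p(0))_{|\beta|\le N}=\frac1n\sum_jF(z_j),
$$

where the components of $F$ are linearly independent polynomials times a Gaussian. No nontrivial combination of them is constant. Hence the ranges of $DF(z)$, as $z$ varies, span the target space, which has dimension $\binom{N+d}{d}$.

For $n$ at least this large, the displayed map is therefore a submersion somewhere, and the values of $j^N\ell(0)$ contain an open set. So the analytic function $\Phi(j^N\ell(0))$ of $(z_1,\dots,z_n)$ is nonzero almost everywhere.

Finally, let $P_0$ be one such empirical distribution and let $P$ be arbitrary. Along $(1-t)P+tP_0$, the value $\Phi(j^N\ell(0))$ is rational in $t$ and nonzero at $t=1$. This gives density. ∎

**Proof of Proposition 3.** For $y$ in a small closed ball around $x$ and every code $h$,

$$
|g(h)-m(y)|^2-|r(y)-m(y)|^2\ge c\,|g(h)-r(y)|^2
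$$

with $c>0$. Near $f(y)$ this follows from $H\succ0$. For large $|g(h)|$ it is immediate. In between, it follows from uniqueness of the minimizer, properness and compactness. The left side is nonnegative for almost every $y\in\mathbb R^d$, so the given reconstruction $\hat r$ satisfies $\|\hat r-r\|_{L^2}=O(\sqrt\varepsilon)$ on the ball.

Convolve $\hat r$, at bandwidth $b$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,q-1$ vanish. This estimates the derivatives of $r$ at $x$ of order at most $d$ with error $O(\sqrt\varepsilon\,b^{-3d/2}+b^q)$. For $b=\varepsilon^{1/(2q+3d)}$ the error is $O(\varepsilon^{q/(2q+3d)})$, which is $O(\varepsilon^\gamma)$ for large $q$.

The map sending a point to the code of its nearest point on $g(\mathbb R^k)$ is smooth near $r(x)$. Composing with it estimates the derivatives of $f$ to the same order of accuracy. At a regular point, the right side of (8) is a smooth function of these derivatives. ∎

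**Lemma 4.** *Let $S$ be a linear space of symmetric $k\times k$ matrices with $I\notin S$ and $\dim S\le k(k-1)/2$. Then there is an orthonormal basis in which no nonzero element of $S$ is diagonal.*

*Proof.* For $R\in SO(k)$, let

$$
E(R)=\{z\in\mathbb R^k:R\operatorname{diag}(z)R^T\in S\},\qquad E_{ij}(R)=E(R)\cap\{z_i=z_j\}\quad(i\ne j).
$$

Suppose that $E(R)\ne0$ for all $R$. Since $SO(k)$ is a connected analytic manifold, all these spaces take their minimal dimensions on a common dense open set $\mathcal O$. The minimal dimension of $E_{ij}$ does not depend on the pair $(i,j)$, as one sees by permuting the columns of $R$ and adjusting a sign.

If this dimension equalled that of $E$, then for $R\in\mathcal O$ the space $E(R)$ would consist of constant vectors, giving $I\in S$. So for $R\in\mathcal O$ each $E_{ij}(R)$ is a proper subspace of $E(R)$, and $E(R)$ contains a vector with distinct entries.

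Thus every $R\in\mathcal O$ is an eigenbasis of a unit-norm element of $S$ with simple spectrum. Each such element has finitely many orthonormal eigenbases. These bases therefore form a semialgebraic set of dimension at most $\dim S-1<\dim SO(k)$, which cannot contain $\mathcal O$. ∎
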